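# The projected minimum-norm iteration for nonexpansive semigroups outside Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Cai and Liu proved that a relaxed, metrically projected Halpern iteration converges in Hilbert space to the minimum-norm common fixed point of a uniformly asymptotically regular nonexpansive semigroup. We ask in which smooth, strictly convex, reflexive Banach spaces the iteration converges at all. If the space is 2-uniformly smooth or 2-uniformly convex, it converges for all such semigroups and all admissible parameters if and only if the space is Hilbert or has dimension at most two. In $\ell_p^3$, $1<p<\infty$, $p\ne2$, one semigroup defeats every admissible choice of parameters, each on an open set of starting points. In $\ell_p$, $p\neq2$, the cluster set can be a torus of any finite dimension, even for an affine semigroup.

**AMS subject classifications:** 47H20, 47H09, 46C15, 41A65

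**Key words:** minimum-norm fixed point, nonexpansive semigroup, metric projection, characterization of Hilbert space

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $\Gamma=\{T_r\mid r\in I\}$ be a nonexpansive semigroup on $C$ with common fixed point set $F$. A standard way to select a point of $F$ is Halpern's method [9]. For uniformly asymptotically regular semigroups in Hilbert space, Aleyner and Censor [1] studied it in the form

$$x_{n+1}=t_nu+(1-t_n)T_{r_n}x_n,\qquad u,x_0\in C,\tag{1}$$

and obtained convergence to the metric projection $P_Fu$. The choice $u=0$ gives the common fixed point of least norm, but it is available only when $0\in C$. For a single mapping, Cui and Liu [5] and Yao and Xu [17] removed this restriction by projecting back onto $C$:

$$x_{n+1}=P_C\big((1-t_n)Tx_n\big).\tag{2}$$

Tang, Cai and Liu [14] then proved that, in Hilbert space, the iteration

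$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big((1-t_n)T_{r_n}x_n\big),\qquad x_0\in C,\tag{3}$$

converges to $P_F0$ for every uniformly asymptotically regular semigroup.

The theory of (1) extends to uniformly smooth spaces, where the limit is given by the sunny nonexpansive retraction onto $F$ [2, 6]. Recent sharp estimates in normed spaces [4] also keep the anchor in $C$. It is natural to ask whether (3) has a similar extension.

Classical facts give only part of the answer. The limit need not be $P_F0$, because sunny nonexpansive retractions differ from metric projections. The proof in [14] does not carry over, because in dimension at least three only Hilbert spaces have all metric projections nonexpansive (Phelps [11]). Stiles's characterization of Hilbert space by alternating projections [13] is close in spirit to our question, but it prescribes the limit. None of these facts decides whether (3) converges to *some* point, and we know of no earlier divergent example under the hypotheses of [14] on the semigroup and the parameters.

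We prove the following for smooth, strictly convex, reflexive spaces. The admissible parameters, defined in Section 2, include all those of [14].

1. In dimension two, (3) always converges (Theorem 1).
2. Among 2-uniformly smooth or 2-uniformly convex spaces of dimension at least three, convergence for all admissible parameters characterizes Hilbert space (Theorem 2).
3. In every $L_p$ of dimension at least three, $p\neq2$, no admissible choice of parameters restores convergence (Theorem 3 and Corollary 1).
4. In $\ell_p$, $p\ne2$, an affine semigroup can make (3) imitate Mann's iteration for any continuous map of a Euclidean ball into the ball of half the radius (Theorem 4).

The cycle behind Theorem 3 is modelled on Shapley's example for fictitious play [12] and on its rock–paper–scissors form [8].

## 2. Preliminaries

Throughout, $X$ is a real, smooth, strictly convex, reflexive Banach space, and $1<p<\infty$. The duality map $J:X\to X^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a monotone homogeneous bijection, and a homeomorphism if $\dim X<\infty$. We use two standard properties of metric projections.

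(P1) If $\|m\|=1$, $\mu=Jm$ and $C=\{\mu\ge1\}$, then $P_Cx=x+(1-\mu(x))_+m$.

(P2) Let $\dim X<\infty$ and $C=\{x\mid \nu(x)\ge c\text{ for all }\nu\in\mathcal N\}\neq\emptyset$, where $c>0$ and $\mathcal N\subset X^*$ is compact. Then $J(P_Cx-x)$ is a nonnegative combination of the *active* functionals, those with $\nu(P_Cx)=c$.

The space is *2-uniformly smooth* if, for some $M>0$ and all $x,k$,

$$\|x+k\|^2\le\|x\|^2+2\langle Jx,k\rangle+M\|k\|^2 .$$

It is *2-uniformly convex* if the reverse inequality holds for some $M>0$ (see [15]). Every $L_p$ has one of these properties.

In all our examples $C$ lies in a finite-dimensional subspace $E$. The iterates can then be computed in $E$, and divergence excludes weak convergence too.

**Definition 1** (see [1, 14]). Let $I\subset[0,\infty)$ be unbounded and closed under sums and nonnegative differences. Let $T_r:C\to C$, $r\in I$, be nonexpansive with $T_{r+s}=T_rT_s$. The semigroup is *uniformly asymptotically regular* (u.a.r.) if

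$$\omega(r):=\sup_{s\in I,\ x\in C}\|T_sT_rx-T_rx\|\to0\qquad(r\to\infty).$$

In that case every orbit is Cauchy and its limit lies in $F$. Hence $F\ne\emptyset$ and $\operatorname{dist}(T_rx,F)\le\omega(r)$. The set $F$ is closed, and it is convex by strict convexity.

**Definition 2.** Parameters $\alpha_n\in(0,1]$, $t_n\in(0,1)$, $r_n\in I$ are *admissible* if

$$t_n\to0,\qquad r_n\to\infty,\qquad\sum\gamma_n=\infty,\quad\text{where }\gamma_n:=\alpha_nt_n.$$

In [14] the $\alpha_n$ are also bounded away from $0$ and $1$, and the $r_n$ are chosen nondecreasing with

$$\sum\omega(r_n)<\infty.\tag{4}$$

**Lemma 1** (see [16]). *If $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, $\beta_n\in[0,1]$ and $\sum\beta_n=\infty$, then $\limsup a_n\le\limsup b_n$.*

**Lemma 2** (see [3, Proposition 4.1 and Theorem 5.7]). *Let $V$ be a Lipschitz vector field on $\mathbb R^k$. Let $\xi_{n+1}=\xi_n+\beta_n(V(\xi_n)+e_n)$ be bounded, with $0\le\beta_n\to0$, $\sum\beta_n=\infty$ and $e_n\to0$. Then the cluster set of $\{\xi_n\}$ is invariant under the flow of $V$.*

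For a sequence generated by (3) we always write

$$y_n=T_{r_n}x_n,\qquad z_n=P_C((1-t_n)y_n)=(1-t_n)y_n+t_nu_n,\qquad d_n=\operatorname{dist}(x_n,F),$$

where the middle formula defines $u_n$.

**Lemma 3.** *For a u.a.r. semigroup and admissible parameters, $\|u_n\|\le\operatorname{dist}(0,C)$, the sequence $\{x_n\}$ is bounded, and $d_n$, $y_n-x_n$ and $x_{n+1}-x_n$ tend to $0$. If $X$ is a Hilbert space, then $x_n\to P_F0$.*

**Proof.** The point $(1-t_n)y_n+t_nP_C0$ lies in $C$, which gives the bound on $u_n$. For $b\in F$,

$$\|x_{n+1}-b\|\le(1-\gamma_n)\|x_n-b\|+\gamma_n\|u_n-b\|,$$

so $\{x_n\}$ is bounded. Convexity of $F$ gives $d_{n+1}\le(1-\alpha_n)d_n+\alpha_n(\omega(r_n)+t_n\|u_n-y_n\|)$, so $d_n\to0$. The other two limits follow from $\|y_n-x_n\|\le2d_n$.

In Hilbert space put $x^*=P_F0$. Then $\langle x^*,x^*-y_n\rangle\le\|x^*\|\omega(r_n)$. As in [14],

$$\|x_{n+1}-x^*\|^2\le(1-\gamma_n)\|x_n-x^*\|^2+\gamma_n\big(2\|x^*\|\omega(r_n)+t_n\|x^*\|^2\big),$$

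and Lemma 1 applies. □

**Lemma 4.** *Let $X$ be 2-uniformly smooth or 2-uniformly convex, not Hilbert, and of dimension at least three. Then there are a three-dimensional subspace $E$, unit vectors $e,m\in E$ with $\langle Jm,e\rangle=0\ne\langle Je,m\rangle$, and $\eta>0$ such that, for $W=E\cap\ker Je$,*

$$\langle J(se+k),k+k'\rangle\ge0\qquad(s\in\mathbb R,\ \ k,k'\in W,\ \ \|k'\|\le\eta\|k\|).\tag{5}$$

**Proof.** By James [10], a normed space of dimension at least three with symmetric Birkhoff orthogonality is an inner product space. So there are unit vectors with $\langle Jm,e\rangle=0\ne\langle Je,m\rangle$. We work in a three-dimensional subspace $E$ containing them. Any unit vector $e'$ near $e$ also has such a partner, namely the normalization of $J^{-1}(Jm-\langle Jm,e'\rangle Je')$.

We claim that a dense set of unit vectors $e$ satisfy, with positive constants depending on $e$,

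$$c\|k\|^2\le g(k):=\tfrac12\|e+k\|^2-\tfrac12-\langle Je,k\rangle\le M\|k\|^2\qquad(k\in E).\tag{6}$$

By Alexandrov's theorem [7], a convex function has a second-order expansion almost everywhere. Together with homogeneity and quadratic growth, this gives the upper bound for a dense set of $e$. The same argument in $E^*$ gives an upper bound at a dense set of points $Je$. Taking convex conjugates turns that into the lower bound at $e$. By hypothesis one of the two bounds holds for every $e$, so the claim follows.

We may therefore assume (6). Let $\eta=c/(4M)$, and let $k,k'$ be as in (5). By convexity,

$$\langle J(e+k),k\rangle\ge g(k)\ge c\|k\|^2,\qquad\langle J(e+k),-k'/\eta\rangle\le g(k-k'/\eta)\le4M\|k\|^2.$$

This proves (5) for $s=1$. Homogeneity and continuity give it for all $s$. □

## 3. Main results

**Theorem 1.** *If $\dim X=2$, then (3) converges to a point of $F$ for every $C$, every u.a.r. semigroup on $C$, all admissible parameters and every $x_0\in C$.*

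**Proof.** If $0\in F$, then $u_n=0$ and $\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|$, so $x_n\to0$. Assume $0\notin F$. By Lemma 3 the cluster set $\Omega$ is a compact connected subset of $F$.

For a closed convex set $K\not\ni0$, put $\psi_K(x)=\max\{s>0\mid x/s\in K\}$ on the cone $(0,\infty)K$. This function is positively homogeneous, concave and upper semicontinuous. It is continuous, because the cone has an interval as a section.

Call $a\in F$ *free* if $0\in C$ or $\psi_C(a)>1$. If $a$ is free, $x_n$ is near $a$ and $n$ is large, then $(1-t_n)y_n\in C$, so $u_n=0$.

**Step 1.** *We show that $\psi_F=1$ on $\Omega$.*

Put $\bar x_n=P_Fx_n$ and $\psi_n=\psi_F(\bar x_n)\ge1$. Since $\psi_F$ is uniformly continuous on bounded subsets of $F$, we have $\psi_{n+1}-\psi_n\to0$. Fix $\varepsilon>0$. Points of $F$ with $\psi_F\ge1+\varepsilon$ are free. By compactness, $u_n=0$ for all large $n$ with $\psi_n\ge1+\varepsilon$.

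Suppose that $k$ is large and $\psi_n\ge1+\varepsilon$ for $k\le n\le l$. Put $\tilde x_k=\bar x_k$ and $\tilde x_{n+1}=(1-\gamma_n)\tilde x_n$. We claim that $\tilde x_n\in F$ and $\|x_n-\tilde x_n\|\le d_k$ for $k\le n\le l$.

Assume this at some $n<l$. Nonexpansiveness and $u_n=0$ give the inequality at $n+1$. Also $\|\tilde x_n-\bar x_n\|\le2d_k$, so $\psi_F(\tilde x_n)\ge1+\varepsilon/2$, and hence $\tilde x_{n+1}\in F$. The claim follows, and it yields

$$\psi_l\le\psi_k\prod_{n=k}^{l-1}(1-\gamma_n)+\varepsilon/2 .$$

Thus every such run is finite. A late maximal run starts with $\psi_k\le1+\varepsilon+o(1)$. Hence $\limsup\psi_n\le1+2\varepsilon$, which proves Step 1.

**Step 2.** *Locally monotone functions are locally constant on $\Omega$.*

Suppose from now on that $\Omega$ is not a singleton. The polar angle $\vartheta$ is continuous on an open half-plane containing $F$, and by Step 1 it is injective on $\Omega$. So $\Omega$ is an arc parametrized by $\vartheta$. Let $\Omega^\circ$ be this arc without its endpoints.

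Let $a\in\Omega^\circ$, and let $L$ be a continuous function with $L(x_{n+1})\le L(x_n)$ whenever $n$ is large and $x_n$ is near $a$. Then

$$L\text{ is constant on a neighbourhood of }a\text{ in }\Omega.\tag{7}$$

Indeed, take distinct $a',a''\in\Omega^\circ$ near $a$. The sequence $\vartheta(x_n)$ crosses the interval between $\vartheta(a')$ and $\vartheta(a'')$ infinitely often in each direction, with steps tending to zero. Late crossings stay near $a$, and their endpoints tend to $a'$ and $a''$. So $L(a')\le L(a'')$ and $L(a'')\le L(a')$.

We also record a consequence of the subgradient inequality and the continuity of $J$. If $\langle J(a-b),a-m\rangle>0$, then

$$\|(1-t)y+tm-b\|\le\|y-b\|\quad\text{for $y$ near $a$ and small }t>0.\tag{8}$$

**Step 3.** *No point of $\Omega$ is free.*

Otherwise $\Omega^\circ$ contains two distinct free points $a,b$. Since $\langle J(a-b),a\rangle+\langle J(b-a),b\rangle>0$, we may assume $\langle J(a-b),a\rangle>0$. Put $c=(a+b)/2$. By (8) with $m=0$, statement (7) applies to both $\|\cdot-b\|$ and $\|\cdot-c\|$. So every $x\in\Omega$ near $a$ satisfies $\|x-c\|=\|c-b\|=\frac12\|x-b\|$. Strict convexity forces $x=a$, a contradiction.

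Thus $0\notin C$, and $\psi_C=\psi_F$ on the open sector $S=(0,\infty)\Omega^\circ$.

**Step 4.** *The interior of $F$ is empty.*

Otherwise, for $a\in\Omega^\circ$ there is $\lambda>1$ with $\lambda a\in\operatorname{int}F$. A point $x\in C$ near $a$ lies between $x/\psi_C(x)\in F$ and $\lambda x\in F$, so $x\in F$. Near $a$ we therefore have $y_n=x_n$ and

$$\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|+\gamma_n\operatorname{dist}(0,C)\le\|x_n\|.$$

By (7) the norm is constant on a subarc. If $c$ is the midpoint of two distinct points of this subarc, then $c/\psi_F(c)$ belongs to the subarc and has smaller norm. This is impossible.

**Step 5.** *The remaining case is impossible as well.*

Now $F$ lies in a line $\{\phi=1\}$, with $\phi\in X^*$. Since $\psi_C=\phi$ on $S$, concavity gives $\phi\ge\psi_C\ge1$ on $C$. Put $h=\phi-1$, and let $m$ be the point of least norm on the line. Choose $a\in\Omega^\circ\setminus\{m\}$, and choose $b\in F\setminus\{a\}$ between $a$ and $m$.

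For $x\in C$ near $a$ we have $\operatorname{dist}(x,F)=\|m\|h(x)$. Let $n$ be large and $x_n$ near $a$. Then $h(y_n)\le h(x_n)$. The projection of $(1-t_n)y_n$ onto $\{\phi\ge1\}$ lies in $C$, so (P1) gives $u_n=\theta_nm$ with $\theta_n\in[0,1]$. Using (8), we get

$$h(x_{n+1})\le h(x_n)-\gamma_n(1-\theta_n),\qquad\|x_{n+1}-b\|\le\|x_n-b\|+\gamma_n(1-\theta_n)\|m\|.$$

Hence (7) applies to $\|\cdot-b\|+\|m\|h$. On the segment $\Omega$ this function equals $\|\cdot-b\|$, which is not constant near $a$. This contradiction shows that $\Omega$ is a singleton. □

**Theorem 2.** *Let $X$ be 2-uniformly smooth or 2-uniformly convex. The following are equivalent.*

*(a) Iteration (3) converges for every $C$, every u.a.r. semigroup on $C$, all admissible parameters and every $x_0\in C$.*

*(b) $X$ is a Hilbert space, or $\dim X\le2$.*

*If (b) fails, even weak convergence fails for some strongly continuous u.a.r. semigroup, with $\alpha_n=1/2$, $t_n=1/(n+2)$ and a suitable nondecreasing sequence $r_n\to\infty$.*

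**Proof.** Lemma 3 and Theorem 1 show that (b) implies (a). Suppose that (b) fails, and take $E,W,e,m$ from Lemma 4. Put $f=Je$ and $\mu=Jm$.

**Step 1.** *We construct the semigroup.*

Choose $b_1\neq0$ in $W\cap\ker\mu$, and put $b_2=m-f(m)e$. Identify $W$ with $\mathbb R^2$ through this basis, and let $|\cdot|$ be the Euclidean norm. Write $x\in E$ as

$$x=f(x)e+(1+w_1)b_1+(1+w_2)b_2 .$$

Then $w=(w_1,w_2)$ is an affine function of $x$, and $w_1=-1$ on $\mathbb Rm$. Let

$$C=\{x\in E\mid\mu(x)\ge1\}=\{w_2\ge0\}.$$

Let $T_r$ keep $f(x)$ fixed and move $w$ by the flow $\Phi_r$ of

$$\dot w=-A(w),\qquad A(w)=|w|^\varepsilon\big(w-\varepsilon|w|b_2\big),\qquad0<\varepsilon\le\tfrac12 .$$

The field $A$ is $C^1$, and $DA(w)k=|w|^\varepsilon(k+k')$ with $|k'|\le3\varepsilon|k|$. Fix $\varepsilon$ so small that (5) applies to these $k'$. Integration along a segment gives

$$\langle J(x-x'),A(w(x))-A(w(x'))\rangle\ge0,$$

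so each $T_r$ is nonexpansive. The equation $\dot w_2+|w|^\varepsilon w_2=\varepsilon|w|^{1+\varepsilon}$ shows that $C$ is invariant. It also shows that $(\Phi_rw)_2>0$ when $r>0$, $w_2\ge0$ and $w\ne0$. For such $w$, differentiating $|\Phi_rw|^{-\varepsilon}$ gives

$$|w|^{-\varepsilon}+\varepsilon r/2\le|\Phi_rw|^{-\varepsilon}\le|w|^{-\varepsilon}+\varepsilon r.\tag{9}$$

Hence the semigroup is u.a.r. By homogeneity, $\Phi_r(tw)=t\,\Phi_{rt^\varepsilon}(w)$ for $t>0$.

By (9), $\Phi_{1/2}$ maps $\{|w|\ge1/4,\ w_2\ge0\}$ into a compact subset of $\{w\ne0,\ w_2\ge0\}$. So there is $c\in(0,1]$ with

$$(\Phi_1w)_2\ge c\qquad(|w|\ge1/4,\ w_2\ge0).\tag{10}$$

**Step 2.** *We compare two choices of $r_n$.*

Take $\alpha_n=1/2$, $t_n=1/(n+2)$ and any $x_0\in C$. Put $f_n=f(x_n)/f(m)$. By (P1), $u_n=\theta_nm$, and

$$\theta_n=\Big(1-\frac{1-t_n}{t_n}\,w_2(y_n)\Big)_+,\qquad f_{n+1}=\Big(1-\frac{t_n}2\Big)f_n+\frac{t_n}2\theta_n .$$

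Suppose that $r_n=t_n^{-2\varepsilon}$ for all large $n$. Then (9) gives $|w(y_n)|=O(t_n^2)$. So $\theta_n\to1$ and $f_n\to1$.

Suppose instead that $r_n=t_n^{-\varepsilon}$ for all large $n$. If $|w(x_n)|\ge t_n/4$, then scaling and (10) give $\theta_n\le1-c/2$. If $|w(x_n)|<t_n/4$, then

$$w_1(x_{n+1})=\tfrac12w_1(x_n)+\tfrac12\big((1-t_n)w_1(y_n)-t_n\big)\le-t_n/4,$$

so $\theta_{n+1}\le1-c/2$. Thus the bound holds at one of any two consecutive steps. Since $t_{n+1}/t_n\to1$, Lemma 1 applied to pairs of steps gives $\limsup f_n\le1-c/4$.

**Step 3.** *We alternate the two choices.*

Use $r_n=t_n^{-2\varepsilon}$ until $f_n>1-c/16$. Then use $r_n=\max\{r_{n-1},t_n^{-\varepsilon}\}$, with $r_{-1}=0$, until $f_n<1-c/8$, and repeat. By Step 2 every phase ends. The resulting $r_n$ are nondecreasing and tend to infinity, while $f(x_n)$ does not converge. □

The times $r_n$ in this proof are tailored to the orbit, and they do not satisfy (4). The next example works for all admissible parameters, including those of [14].

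**Theorem 3.** *Suppose that a three-dimensional subspace $E$ of $X$ admits a linear projection $P:E\to E$ of rank two with $\|P\|=1<\|\mathrm{Id}-P\|$. Then there are an intersection $C$ of two half-spaces of $E$ and a strongly continuous u.a.r. semigroup on $C$ with the following property. For every admissible choice of parameters, (3) diverges for all $x_0$ in some nonempty subset of $C$ that is open in $E$.*

**Proof.** We work in $E$ and read indices modulo $3$. Write $x-Px=\mu_0(x)v_0$, with $\|\mu_0\|=\mu_0(v_0)=1$, and put $m=J^{-1}\mu_0$. Since $\|v_0\|>1$, the vectors $m$ and $v_0$ are independent.

**Step 1.** *We choose two more functionals.*

Given $\mu_1,\mu_2$, put $v_i=J^{-1}\mu_i$ for $i=1,2$, and

$$V_0=\{v_2,v_0\},\qquad V_1=\{v_0,v_1\},\qquad V_2=J^{-1}[\mu_1,\mu_2].$$

We will take $\mu_1,\mu_2$ so close to $\mu_0$ that every $\mu_i$ is positive on every $V_j$. We also require

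$$\mu_{j-1}>\mu_j\ \text{ on }V_j,\qquad\rho_0\rho_1\rho_2<1,\quad\text{where }\rho_j=\max_{V_j}\frac{(\mu_j-\mu_{j+1})_+}{\mu_{j-1}-\mu_j}.\tag{11}$$

Take $\phi\in E^*$ with $\phi(m)=0$ and $\phi(v_0)=1$. Put $\nu=\mu_0+s\phi$, $v=J^{-1}\nu$ and

$$\mu_2=\frac{\mu_0(v)}{\nu(v)}\,\nu .$$

As $s\downarrow0$ we have $\phi(v)\to0$, so the scalar factor is $1-o(s)$. Hence $\mu_2(v_0)>1$ for small $s$. Perturb $\nu$ slightly, keeping this inequality and the formulas for $v$ and $\mu_2$, so that $v\notin\operatorname{span}\{m,v_0\}$.

Choose $g\in E^*$ with $g(v_0)=0$, $g(m)=1$ and $g(v_2)=-1$. Put $\mu_1=\mu_0-\varepsilon g$, with $\varepsilon>0$ so small that $g(v_1)>0$. Then

$$\mu_1=\mu_0<\mu_2\ \text{ at }v_0,\qquad\mu_1<\mu_0\ \text{ at }v_1,\qquad\mu_0=\mu_2<\mu_1\ \text{ at }v_2 .$$

Monotonicity of $J^{-1}$ gives $(\mu_1-\mu_2)(v')\ge(\mu_1-\mu_2)(v_2)>0$ for all $v'\in V_2$.

Finally replace $\mu_1$ by $(1-\eta)\mu_1$ and $\mu_2$ by $(1+\eta)\mu_2$. For small $\eta>0$ the first condition of (11) holds. The numerator of $\rho_0$ vanishes at $v_2$, and that of $\rho_1$ vanishes at $v_0$. The remaining denominators stay away from zero as $\eta\to0$. So $\rho_1$ and $\rho_2$ stay bounded, while $\rho_0=O(\eta)$. This gives (11).

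**Step 2.** *We construct a piecewise linear barrier.*

By (11) there are positive numbers $k_j,l_j$ with $\rho_jk_j<l_j<k_{j+1}$. Define

$$\lambda_j=k_j(\mu_{j+1}-\mu_j)+l_j(\mu_{j-1}-\mu_j),\qquad N=\max_j\lambda_j .$$

Then $\lambda_j>0$ on $V_j$. Fix $\kappa>0$ such that $\lambda_j>\kappa\mu_1$ on $V_j$ for each $j$.

Regard the $\lambda_j$ as functions of the triple $(\mu_0,\mu_1,\mu_2)$ modulo constants. Suppose that $a=\mu_j-\mu_{j+1}$ and $b=\mu_{j-1}-\mu_{j+1}$ are nonnegative and not both zero. Then

$$\lambda_{j+1}-\lambda_j=(k_{j+1}-l_j)b+(l_{j+1}+k_j+l_j)a>0 .$$

So for a nonconstant triple with $\lambda_j=N$, the entry $\mu_{j+1}$ is not minimal. By homogeneity and compactness there is $c>0$ such that

$$\lambda_j(x)=N(x)\ \Longrightarrow\ \mu_{j+1}(x)\ge\min_i\mu_i(x)+cN(x).\tag{12}$$

**Step 3.** *We define the semigroup and describe one step of (3).*

Let $C=\{\mu_1\ge1,\ \mu_2\ge1\}$ and

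$$T_rx=x+\Big(\delta-\frac{\delta}{1+r\delta}\Big)v_0,\qquad\delta=(1-\mu_0(x))_+ .$$

The map $T_r$ replaces $\delta$ by $\delta/(1+r\delta)$, so these maps form a semigroup with $\omega(r)\le\|v_0\|/r$. They preserve $C$, since $\mu_i(v_0)>0$. They are nonexpansive, since their derivatives are convex combinations of $\mathrm{Id}$ and $P$.

Write (3) as

$$x_{n+1}=(1-\gamma_n)x_n+e_n,\qquad e_n=\alpha_n(1-t_n)(y_n-x_n)+\gamma_nu_n .$$

Here $y_n-x_n$ is a nonnegative multiple of $v_0$, and it vanishes if $\mu_0(x_n)\ge1$. By (P2), $Ju_n$ is a nonnegative combination of those of $\mu_1,\mu_2$ that are active at $z_n$. In particular $\mu_i(z_n)\ge(1-t_n)\mu_i(x_n)$. Therefore

$$(1-t_n)\mu_{j+1}(x_n)>1\ \Longrightarrow\ e_n\in\operatorname{cone}V_j,\tag{13}$$

where $\operatorname{cone}$ denotes the convex cone generated. If this inequality holds for all three indices, then $e_n=0$.

If $\min_i\mu_i(x_0)\ge1$, then all $\mu_i(x_n)$ are positive. Using $\mu_0(y_n)\ge1-1/r_n$, we get by induction $\min_i\mu_i(x_n)\ge1-\varepsilon_n$, where

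$$\varepsilon_0=0,\qquad\varepsilon_{n+1}=(1-\alpha_n)\varepsilon_n+\alpha_n\big(t_n+\min\{1,1/r_n\}\big).$$

The numbers $\varepsilon_n$ tend to zero and do not depend on $x_0$.

**Step 4.** *The barrier is never crossed.*

The open cone $U=\{N>\kappa\mu_1,\ \min_i\mu_i>0\}$ contains $v_0$. Choose $n_0$ such that $(1-t_n)(1-\varepsilon_n+c\kappa)>1$ for $n\ge n_0$. Take any $x_0$ in the nonempty open set

$$U\cap\Big\{\min_i\mu_i>\prod_{n<n_0}(1-t_n)^{-1}\Big\}.$$

Then $e_n=0$ for $n<n_0$, so $x_{n_0}\in U$.

Suppose that $n\ge n_0$ and $x_n\in U$, and choose $j$ with $\lambda_j(x_n)=N(x_n)$. Since $N(x_n)>\kappa$, (12) and (13) give $e_n\in\operatorname{cone}V_j$. Hence $(\lambda_j-\kappa\mu_1)(x_{n+1})>0$, and $x_{n+1}\in U$. Thus $N(x_n)>\kappa$ for all $n\geq n_0$.

**Step 5.** *The sequence has no limit.*

Suppose $x_n\to\bar x$. Then $\min_i\mu_i(\bar x)\ge1$ and $N(\bar x)\ge\kappa$, so the numbers $\mu_i(\bar x)$ are not all equal. Choose $j$ such that $\mu_{j-1}(\bar x)$ is minimal and $\mu_{j+1}(\bar x)$ is not. By (13), $e_n\in\operatorname{cone}V_j$ for large $n$.

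By (11) there is $\kappa'>0$ such that $L=\mu_{j-1}-\mu_j-\kappa'\mu_1$ is nonnegative on $V_j$. Then $L(x_{n+1})\ge(1-\gamma_n)L(x_n)$ for large $n$, so $L(\bar x)\ge0$. But the choice of $j$ gives $L(\bar x)\le-\kappa'$, a contradiction. □

**Corollary 1.** *Fix any admissible parameters, with $I=[0,\infty)$. Say that (3) always converges in a space if, with these parameters, it converges for every $C$, every u.a.r. semigroup on $C$ and every $x_0\in C$.*

*(i) It always converges in $L_p$ if and only if $p=2$ or $\dim L_p\le2$.*

*(ii) If $\dim X\ge3$, it always converges in $X\oplus_2\mathbb R$ if and only if $X$ is a Hilbert space.*

**Proof.** Sufficiency follows from Lemma 3 and Theorem 1.

For necessity, let $Z$ be a plane with unit vectors satisfying $\langle Jm,e\rangle=0\ne\langle Je,m\rangle$. The projection $P_0x=\langle Je,x\rangle e$ has norm one. Also $\|m-P_0m\|>1$, because $m$ is the unique point of least norm on $m+\mathbb Re$. So Theorem 3 applies to $P_0\oplus\mathrm{Id}$ on $Z\oplus_p\mathbb R$, for any $p$.

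In (ii), such a plane exists by [10]. In (i), $L_p$ contains $\ell_p^3=\ell_p^2\oplus_p\mathbb R$ isometrically. For $p\ne2$ we take $e$ proportional to $(2,-1)$ and $m$ proportional to $(1,2^{1/(p-1)})$. □

In higher dimensions much more than a cycle can occur. Let $B$ be the closed Euclidean unit ball of $\mathbb R^k$.

**Theorem 4.** *Let $p\ne2$, and let $G:B\to\frac12B$ be continuous. There are a closed convex set $C\subset\ell_p^{2k+2}$, a strongly continuous u.a.r. semigroup of affine maps on $C$, and a homeomorphic embedding $\iota:B\to F$ with the following property. For all admissible parameters, every $\xi_0\in B$ and every $\delta>0$, some $x_0\in C$ gives $x_n-\iota(\xi_n)\to0$, where $\xi_n\in B$ and*

$$\xi_{n+1}=(1-\beta_n)\xi_n+\beta_n\big(G(\xi_n)+e_n\big),\tag{14}$$

*with $0\le\beta_n\le\delta$, $|e_n|\le\delta$, $\beta_n\to0$, $e_n\to0$ and $\sum\beta_n=\infty$.*

**Proof.** Write $x=(s,a,b,\tau)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R$ and $c=(a+b)/2$. Put $q=p/(p-1)$, $\kappa=1/(8k+4)$, and

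$$Rx=(s,c,c,1/\kappa),\qquad K=\Big\{x\ \Big|\ |\tau|+\sum_i|a_i-b_i|\le1/\kappa\Big\}.$$

Then $R$ is a nonexpansive affine projection with range in $K$, and $x-Rx$ is bounded on $K$. The set $K$ contains the ball of radius $4$ about the origin.

**Step 1.** *We encode $G$ in the normals of a convex set.*

Since $q\ne2$, the function $\chi(\sigma)=\frac12[(1+\sigma)^{q-1}+(1-\sigma)^{q-1}]$ is strictly monotone on $(0,\kappa/2)$. Its image contains an interval $[c_0-2\eta,c_0+2\eta]\subset(0,\infty)$ with $\eta>0$. For $s>0$ define $\xi(x)\in\mathbb R^k$ by $c_i/s=c_0+\eta\,\xi_i(x)$, $1\le i\le k$.

For $\zeta\in B$, the expression

$$\mu_\zeta(x)=s+\sum_i(a_i+b_i)+\varepsilon s\big(|\zeta|^2-2\zeta\cdot\xi(x)\big)=h_0s+\sum_ih_i(a_i+b_i)$$

defines a linear functional. Its coefficients $h_i=h_i(\zeta)$ tend to $1$ uniformly as $\varepsilon\to0$. Fix $\varepsilon\in(0,\frac12]$ so small that all $h_i$ lie in $[\frac12,2]$ and the equations

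$$(h_i/h_0)^{q-1}\chi(\sigma_i)=c_0+\eta\,G_i(\zeta)$$

have continuous solutions $\sigma_i(\zeta)\in(0,\kappa/2)$. Put

$$\nu_\zeta(x)=\mu_\zeta(x)+\sum_ih_i\sigma_i(a_i-b_i)+\kappa\tau .$$

Up to a positive factor, $J^{-1}$ raises these positive coefficients to the power $q-1$. Hence

$$\xi(J^{-1}\nu_\zeta)=G(\zeta).\tag{15}$$

Let $D=\{x\mid\nu_\zeta(x)\ge2\text{ for all }\zeta\in B\}$ and $C=D\cap K$. Note that $(4,0,0,0)\in C$. On $K$ we have $\nu_\zeta(x)\le\mu_\zeta(x)+1=\nu_\zeta(Rx)$, so $RC\subset C$. Therefore $T_r=e^{-r}\mathrm{Id}+(1-e^{-r})R$ is a u.a.r. semigroup on $C$.

For $s>0$ and $\xi=\xi(x)\in B$,

$$\mu_\zeta(x)=s\big(g(\xi)+\varepsilon|\zeta-\xi|^2\big),\qquad g(\xi):=1+2\sum_i(c_0+\eta\xi_i)-\varepsilon|\xi|^2\ge\tfrac12 .$$

Let $\iota(\xi)$ be the point of the range of $R$ with coordinates $\xi$ and $s=1/g(\xi)$. It belongs to $F$.

**Step 2.** *We identify the active normals.*

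As in Lemma 3, $P_D((1-t_n)y_n)=(1-t_n)y_n+t_nu$ with $\|u\|\le4$. This point lies in $K$, so it equals $z_n$. By (P2), $Ju_n$ is a nonnegative combination of the $\nu_\zeta$ with $\nu_\zeta(z_n)=2$.

In this step $o(1)$ is uniform in $x_0$ and $\zeta$. Suppose that $s_n=s(x_n)>0$ and $\xi_n=\xi(x_n)\in B$. Since $\|z_n-Rz_n\|=O(e^{-r_n}+t_n)$ and $\mu_\zeta(y_n)=\mu_\zeta(x_n)$,

$$2\le\nu_\zeta(z_n)=1+(1-t_n)s_n\big(g(\xi_n)+\varepsilon|\zeta-\xi_n|^2\big)+o(1).$$

Taking $\zeta=\xi_n$ gives $(1-t_n)s_ng(\xi_n)\ge1-o(1)$. If $u_n\ne0$, equality holds for the active $\zeta$. Then $s_ng(\xi_n)=1+o(1)$, and every active $\zeta$ satisfies $|\zeta-\xi_n|=o(1)$. By (15) and uniform continuity, $\xi(u_n)=G(\xi_n)+o(1)$.

The coordinates $(s,c)$ satisfy

$$(s,c)(x_{n+1})=(1-\gamma_n)(s,c)(x_n)+\gamma_n(s,c)(u_n).$$

So $s_{n+1}>0$, and (14) holds with $\beta_n=\gamma_ns(u_n)/s_{n+1}=o(1)$ and $e_n=o(1)$. When $u_n=0$ we take $e_n=0$.

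**Step 3.** *We choose the starting point.*

Choose $n_0$ so that the bounds of Step 2 on $\beta_n$ and $|e_n|$ are at most $\min\{\delta,\frac12\}$ for $n\ge n_0$. Take $x_0$ in the range of $R$ with $\xi(x_0)=\xi_0$. If $s_0$ is large enough, then $x_0\in C$ and $u_n=0$ for $n<n_0$, because $\nu_\zeta\ge\mu_\zeta-1$ on $K$. By induction, $s_n>0$ and $\xi_n\in B$ for all $n$.

The numbers $s_n$ are bounded away from zero, so

$$\prod_{n<l}(1-\beta_n)=\frac{s_0}{s_l}\prod_{n<l}(1-\gamma_n)\to0.$$

Hence $\sum\beta_n=\infty$, and in particular $u_n\ne0$ infinitely often. Just before and after such a step, $s_ng(\xi_n)=1+o(1)$. At all other steps this quantity decreases, while remaining at least $1-o(1)$. So it tends to $1$. Lemma 3 gives $x_n-Rx_n\to0$, and therefore $x_n-\iota(\xi_n)\to0$. □

**Corollary 2.** *Let $p\ne2$ and $l\ge1$. There is an affine u.a.r. semigroup on a closed convex subset of $\ell_p^{4l+2}$ such that, for all admissible parameters, some sequence (3) has a cluster set homeomorphic to the $l$-torus.*

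**Proof.** Identify $\mathbb R^{2l}$ with $\mathbb C^l$. Let $\rho=1/(4\sqrt l)$, and let $\theta_1,\dots,\theta_l\in(0,1)$ be rationally independent. Apply Theorem 4 to

$$G_j(\xi)=(1+i\theta_j)\,\rho\,\xi_j/\max\{|\xi_j|,\rho/2\},$$

starting on the torus $\mathbb T=\{|\xi_j|=\rho\text{ for all }j\}$. Near $\mathbb T$, (14) gives

$$|\xi_{n+1,j}|=(1-\beta_n)|\xi_{n,j}|+\beta_n\big(\rho+O(\beta_n+|e_n|)\big).$$

For small $\delta$ the sequence stays near $\mathbb T$, and by Lemma 1 it approaches $\mathbb T$. By Lemma 2 its cluster set is invariant under the flow $\dot\xi_j=i\theta_j\xi_j$ on $\mathbb T$. Every orbit of this flow is dense, so the cluster set is $\mathbb T$. □

**Remark 1.** The affine maps in Theorem 4 cannot be replaced by linear contractions. If $\|T_rx\|\le\|x\|$ on $C$, then Lemma 3 gives $\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|+\gamma_n\operatorname{dist}(0,C)$. In a uniformly convex space it follows that $x_n\to P_C0=P_F0$. So the failure of $P_C$ to be nonexpansive does not by itself cause divergence.

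**Remark 2.** The proof of Theorem 3 is unchanged if every $T_r$, $r>0$, is replaced by the nonexpansive retraction $Qx=x+(1-\mu_0(x))_+v_0$. With $\alpha_n=1$, this shows that iteration (2) can diverge in $\ell_p^3$, $p\ne2$, for every sequence $t_n\to0$ in $(0,1)$ with $\sum t_n=\infty$.

**Remark 3.** We have not decided whether Theorem 2 holds without 2-uniform smoothness or convexity. Under the extra condition (4), Corollary 1 settles the spaces $L_p$, and $X\oplus_2\mathbb R$ with $\dim X\ge3$, but we do not classify all spaces.
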